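\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\whbeta}{\widehat\beta}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\convdistr}{\stackrel{d}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Sharp Constant for Self-Tuning Product Estimators\\ of the Reciprocal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a non-negative random variable $Z$, a single randomly truncated product of factors $1-wZ_i$ estimates $1/\ee Z$ without bias. Moka, Kroese and Juneja showed that its expected time variance product tends to $v=\var\,Z/(\ee Z)^4$ when it is tuned with the unknown moments of $Z$. Their implementation, which uses a pilot run, loses a factor $4$. We find the smallest factor that tuning from the data can achieve. Suppose that $0<\var\,Z<\infty$, measure time in samples, and let every weight and stopping probability depend on all earlier samples, subject to convergence of the underlying series. Then the local asymptotic minimax factor is
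\[
c_*=\Big(x_0+\frac1{4x_0}\Big)^2\approx 2.803,
\]
where $x_0$ maximizes $\sqrt{x}\,K_0(x)$ and $K_0$ is the modified Bessel function. An explicit estimator attains $c_*$, and has finite variance, for every such $Z$ without any prior information. The lower bound extends to all estimators that share the product's immunity to an initial transient. It does not extend to all unbiased estimators: averaging several products that share their first samples brings the factor arbitrarily close to $1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Unbiased estimators of the reciprocal of an expectation are used in regenerative simulation and in Bayesian inference with intractable normalizing constants; see \citet{BCG15}, \citet{JT15} and \citet{Lyne15}. Throughout, $Z_1,Z_2,\dots$ are iid copies of a random variable $Z\ge0$ with law $P$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. We write $\mathcal P$ for the set of all such laws, and put
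\[
\beta=1/\mu,\qquad v=\sigma^2/\mu^4 .
\]
The reciprocal of the mean of $n$ samples is a biased estimator of $\beta$ with asymptotic variance $v/n$. So $v$ is the natural benchmark for the \emph{expected time variance product} $\ee N\,\var\,\whbeta$ of an unbiased estimator $\whbeta$ that uses $N$ samples \citep{GW92}. We call $\ee N\,\var\,\whbeta/v$ the \emph{factor} of the estimator.

\citet{MKJ19} studied the estimator
\begin{equation}
\label{eq:old}
\frac{w}{q_N}\prod_{i=1}^N(1-wZ_i)
\end{equation}
of \citet{BCG15}, in which $N$ is independent of the samples and $q_n=\pp(N=n)$. They proved that, with the variance minimizing geometric law for $N$, the factor decreases to $1$ as $w\searrow0$. They concluded that one long run is better than an average of short runs. That geometric law depends on the unknown moments of $Z$. Their implementation therefore spends half of the budget on a pilot run. Conditionally on the pilot, its factor has the limit law $2(1+\chi^2_1)$, whose mean is $4$.

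We ask how much of the gap between $1$ and $4$ can be closed by better tuning, and we allow the tuning to continue throughout the run. At step $n=0,1,\dots$, choose a weight $w_n\in\mathbb R$ and a probability $p_n\in[0,1]$ as functions of $Z_1,\dots,Z_n$, and possibly of auxiliary randomness. Using a fresh coin, stop with probability $p_n$ and set $N=n$. Otherwise draw $Z_{n+1}$. The output is
\begin{equation}
\label{eq:prod}
\whbeta=\frac{w_N}{q_N}\,\Pi_N,\qquad\text{where}\quad
\Pi_n=\prod_{i=0}^{n-1}(1-w_iZ_{i+1}),\quad q_n=p_n\prod_{i=0}^{n-1}(1-p_i).
\end{equation}
We call \eqref{eq:prod} a \emph{product estimator} if $N<\infty$ a.s., if $q_n>0$ whenever $w_n\Pi_n\ne0$, and if the underlying series converges, in the sense that
\begin{equation}
\label{eq:conv}
\ee|\whbeta|<\infty\qquad\text{and}\qquad \Pi_n\to0\ \text{ in probability}.
\end{equation}
For \eqref{eq:old} with $w\neq0$, integrability means $\ee|1-wZ|<1$, so the second condition follows from the first. A pilot run of length $k$ is the case $w_n=p_n=0$ for $n<k$. If $Z\le b$ and $0\le w_n\le1/b$, then \eqref{eq:conv} is equivalent to unbiasedness (see Section~\ref{sec:pf1}).

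The results of this paper are the following.
\begin{itemize}
\item Product estimators satisfy an identity that is stronger than unbiasedness, which we call \emph{calibration}. It is equivalent to a form of immunity to an initial transient (Theorem~\ref{thm:char}).
\item No calibrated estimator has a local asymptotic minimax factor below $c_*\approx2.803$. The bound also holds for biased estimators whose calibration error is of smaller order than the Monte Carlo error. Attaining it forces a particular limit law, given by $K_0$, on the running time averaged over the local alternatives (Theorem~\ref{thm:lower}).
\item An explicit product estimator attains $c_*$ at every $P\in\mathcal P$. It needs no bound on $Z$ or on its moments, its variance is finite at every budget, and it yields asymptotically valid normal confidence intervals (Theorem~\ref{thm:upper}).
\item Once tuning is paid for, one long run is no longer the best choice. Two runs that share their first samples already have a factor below $c_*$, and $r$ such runs can achieve at most $(1+r^{-1/2})^2$ (Remark~\ref{rem:runs}).
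\end{itemize}

{\em Background:} Randomized truncation as a general debiasing device is due to \citet{McLeish11} and \citet{RG15}. Series estimators for the reciprocal appear earlier in particle transport \citep{Booth07}, and \citet{BG15} give a multilevel alternative for smooth functions of a mean.

Apart from \citet{MKJ19}, the closest work on tuning is \citet{CCS24}. They sum all the retained terms of a Taylor series, obtain a variance of order $\log(\ee N)/\ee N$ for suitable parameters, and choose the parameters by a pilot run. They point out that no length of pilot guarantees a finite variance for their method. \citet{HZ26} study the efficiency lost by estimating the truncation law of the Rhee--Glynn single term estimator. We know of no earlier lower bound that covers all data-driven tunings of \eqref{eq:old}. The sequential Cram\'er--Rao inequality of \citet{Wolfowitz47} gives only the factor $1$.

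Our lower bound combines the integration by parts behind the van Trees inequality \citep{GL95} with a second orthogonality relation, which comes from calibration. The resulting variational problem is solved by the Riccati substitution familiar from Hardy's inequality. The construction uses a sample mean with growing truncation levels, as in \citet{BCL13}. The idea that a random stopping time can make a prediction valid for arbitrary sequences appears in selective prediction \citep{Drucker13,QV19}. That literature concerns worst-case error, whereas we ask what such a guarantee costs on iid data.

{\em Organization of the paper:} Section~\ref{sec:lower} contains the characterization and the lower bound, Section~\ref{sec:impl} the optimal estimator, and Section~\ref{sec:conc} some closing comments. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Limits of the Product Form}
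\label{sec:lower}
Let $\omega$ be a random seed, independent of $\bZ=(Z_1,Z_2,\dots)$, and let $\F_n$ be generated by $\omega,Z_1,\dots,Z_n$. A \emph{procedure} is a stopping time $N$ of $(\F_n)$ together with an $\F_N$-measurable output $\whbeta$. Neither may depend on $P$. Under each law considered, we require $N<\infty$ a.s.\ and $\ee|\whbeta|<\infty$. The \emph{calibration error} of a procedure is
\begin{equation}
\label{eq:zeta}
\zeta=\ee\big[\whbeta\,Z_{N+1}\,\big|\,\bZ\big]-1 .
\end{equation}
Here $Z_{N+1}$ is the first sample that the procedure does not draw, and the expectation is over the seed alone. The procedure is \emph{calibrated} if $\zeta=0$ a.s.

\begin{theorem}
\label{thm:char}
Let $P\in\mathcal P$.
\begin{itemize}
\item[(i)] Every product estimator is calibrated, and every calibrated procedure is unbiased.
\item[(ii)] A procedure is calibrated if and only if the following holds for every $m$. If the samples are independent, the first $m$ have any laws with bounded densities with respect to $P$, and the others have law $P$, then $\ee[\whbeta\,\mu_{N+1}]=1$, where $\mu_i$ is the mean of the $i$-th sample.
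\item[(iii)] For every calibrated procedure with $\whbeta\ge0$, there is a product estimator with the same law of $N$ and no larger variance.
\end{itemize}
\end{theorem}

Part (ii) says that the output stays unbiased, in the relative sense, for the reciprocal of the \emph{current} mean, however long the simulation takes to settle. This describes the class without reference to the formula \eqref{eq:prod}.

We now define the constant. Let $K_0,K_1$ be the modified Bessel functions of the second kind. The function $\sqrt t\,K_0(t)$ has a unique maximizer $x_0\approx0.1657$, which solves $K_0(x_0)=2x_0K_1(x_0)$. Let $T_*\ge x_0$ be a random variable with
\begin{equation}
\label{eq:Tstar}
\pp(T_*>t)=\frac{t\,K_0(t)^2}{x_0\,K_0(x_0)^2},\qquad t\ge x_0 .
\end{equation}
Its hazard rate and its mean are
\[
h_*(t)=\Big(\frac{2K_1(t)}{K_0(t)}-\frac1t\Big)\,\ind(t>x_0),\qquad
\tau=\frac{x_0}{2}+\frac1{8x_0}\approx0.837 ;
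\]
see Section~\ref{sec:bessel}. Set $c_*=4\tau^2=(x_0+1/(4x_0))^2$. The decimal values play no part in the proofs.

An estimator can be tuned in advance to any single law, so a lower bound has to involve nearby laws. We use the tilts
\[
P_\theta(\rmd z)=e^{\theta z-\kappa(\theta)}P(\rmd z),\qquad \kappa(\theta)=\log\ee\, e^{\theta Z},\qquad\theta\le0 .
\]
These exist for every $P\in\mathcal P$ because $Z\ge0$. A subscript $\theta$ refers to sampling from $P_\theta$.

\begin{theorem}
\label{thm:lower}
Fix $P\in\mathcal P$. Let the budget $k$ tend to infinity along a sequence, and let $\delta_k>0$ satisfy $\delta_k\to0$ and $k\delta_k^2\to\infty$. Let $(N_k,\whbeta_k)$ be procedures, with calibration errors $\zeta_k$, such that
\[
\ee_\theta N_k\le k+o(k)\quad\text{and}\quad \ee_\theta\,\zeta_k^2=o(1/k),\qquad\text{uniformly in }\theta\in[-\delta_k,0].
\]
Put $V_k=\sup_{\theta\in[-\delta_k,0]}\ee_\theta(\whbeta_k-\beta_\theta)^2$.
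\begin{itemize}
\item[(i)] We have $\liminf_{k} k\,V_k\ge c_*\,v$.
\item[(ii)] Suppose that $kV_k\to c_*v$. If $\theta$ is drawn from the density proportional to $\theta^4(\theta+\delta_k)^4$ on $[-\delta_k,0]$, and the samples from $P_\theta$, then $N_k/k\convdistr T_*/\tau$.
\end{itemize}
\end{theorem}

The condition on $\zeta_k$ holds trivially for procedures that are product estimators under these laws. Their weights may have either sign, and their stopping probabilities may depend on the data.

\begin{remark}[Pointwise limits]
\label{rem:baire}
Theorem~\ref{thm:lower} also rules out a smaller factor that holds at each law separately. Consider procedures that are calibrated under $P_\theta$ for all $\theta\in(-1,0)$. Then the set of $\theta\in(-1,0)$ at which both
\[
\limsup_k \ee_\theta N_k/k\le1\qquad\text{and}\qquad\limsup_k k\,\var_\theta\,\whbeta_k<c_*v_\theta
\]
hold is meagre, so its complement is dense.

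Indeed, this set is covered by countably many sets of the form
\[
\{\theta:\ \ee_\theta N_k\le(1+\varepsilon)k\ \text{ and }\ (1+2\varepsilon)\,k\,\var_\theta\,\whbeta_k\le c_*v_\theta\ \text{ for all }k\ge m\}.
\]
Writing $\ee_\theta$ in terms of the likelihood ratio at time $N_k$ and using Fatou's lemma shows that each of these is closed in $(-1,0)$. None contains an interval, by Theorem~\ref{thm:lower}(i) applied at an interior point with budgets $(1+\varepsilon)k$. \qed
\end{remark}

\section{An Optimal Implementation}
\label{sec:impl}
The idea is to fix the law of $N$ in advance and to keep adjusting the weights to it. Call $h:[0,\infty)\to[0,\infty)$ a \emph{rate} if it is bounded, has finitely many discontinuities, vanishes on some interval $[0,t_0]$ with $t_0>0$, and satisfies $\liminf_{t\to\infty}h(t)>0$. The function $h_*$ is a rate with $t_0=x_0$.

Given a rate $h$ and a scale $\lambda\ge1$, put $B_0=1$ and
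\begin{equation}
\label{eq:design}
p_n=\min\Big\{\frac{h(n/\lambda)}{\lambda},\,(n+1)^{-2/3}\Big\},\quad
m_n=\frac1n\sum_{i=1}^n\min\{Z_i,\sqrt i\},\quad
B_n=\min\Big\{\frac1{m_n},\,n^{1/12}\Big\},
\end{equation}
where $1/0=\infty$. With the weights $w_n=p_nB_n$, formula \eqref{eq:prod} becomes
\begin{equation}
\label{eq:new}
\whbeta_\lambda=B_N\prod_{i=0}^{N-1}\frac{1-p_iB_iZ_{i+1}}{1-p_i}.
\end{equation}
This is a truncated ratio estimator multiplied by a correction. It is computed in one pass, with a bounded number of operations per sample. The three truncations in \eqref{eq:design} control rare events and do not affect the limiting constants.

Let $T$ be a random variable with hazard rate $h$, and define
\[
s(t)=\frac1t+\int_0^th(u)^2\,\rmd u .
\]

\begin{theorem}
\label{thm:upper}
Let $h$ be a rate and let $P\in\mathcal P$.
\begin{itemize}
\item[(i)] For every $\lambda\ge1$, $\whbeta_\lambda$ is a product estimator, and is therefore unbiased. Both $\ee N$ and $\var\,\whbeta_\lambda$ are finite. If $Z\le b$ and $(t_0\lambda)^{7/12}\ge b$, then $\whbeta_\lambda\ge0$.
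\item[(ii)] As $\lambda\to\infty$, we have $\ee N/\lambda\to\ee T$, and $\lambda\,\var_\theta\,\whbeta_\lambda\to v_\theta\,\ee\, s(T)$ uniformly in $\theta\in[-1,0]$. For $h=h_*$,
\[
\ee N\;\var\,\whbeta_\lambda\longrightarrow c_*\,v,
\]
and the choice $\lambda=k/\tau$ attains the bound of Theorem~\ref{thm:lower}(i).
\item[(iii)] As $\lambda\to\infty$,
\[
\bigg(\frac N\lambda,\ \frac{\sqrt\lambda\,(\whbeta_\lambda-\beta)}{\sqrt{v\,s(N/\lambda)}}\bigg)\convdistr\big(T,\ \mathcal N(0,1)\big),
\]
where the standard normal variable $\mathcal N(0,1)$ is independent of $T$.
\end{itemize}
\end{theorem}

Let $\widehat v$ be the plug-in estimate of $v$ from the $N$ samples, and let $z_{1-\alpha/2}$ be the standard normal quantile. By (iii), $\whbeta_\lambda\pm z_{1-\alpha/2}\sqrt{\widehat v\,s(N/\lambda)/\lambda}$ is a confidence interval for $\beta$ with asymptotic level $1-\alpha$.

\begin{remark}[Why a Bessel function appears]
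The term $1/t$ in $s(t)$ is the error of the final estimate $B_N$. The term $\int_0^th^2$ is the noise accumulated by the product. If $\psi(t)^2=\pp(T>t)$, the limiting factor in Theorem~\ref{thm:upper}(ii) is
\[
\ee T\;\ee\, s(T)=\int_0^\infty\psi^2\,\rmd t\ \int_0^\infty\Big(4\psi'^{\,2}+\frac{1-\psi^2}{t^2}\Big)\rmd t .
\]
Up to scaling, the Euler--Lagrange equation on $\{\psi<1\}$ is $\psi''=(1-1/(4t^2))\psi$, and its decaying solution is $\sqrt t\,K_0(t)$. This calculation only suggests the choice of $h_*$. Optimality among all tunings is the content of Theorem~\ref{thm:lower}.
\end{remark}

\begin{remark}[Comparison with the pilot method]
The factor $4$ of \citet[Theorem~3]{MKJ19} concerns the variance conditional on the pilot, and it assumes a known lower bound on $\beta$. The unconditional variance of that method can be infinite for every pilot length $k\ge2$.

To see this, let $Z$ be Bernoulli with $\mu\le1/2$, and use the lower bound $1$. With positive probability all pilot samples equal $1$. The method then takes $w=1/k$ and a geometric law with success probability $1/k$. Its conditional second moment is a geometric series with ratio
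\[
\frac{\ee(1-Z/k)^2}{1-1/k}=\frac{1-2\mu/k+\mu/k^2}{1-1/k}>1 .
\]
All variances in Theorem~\ref{thm:upper} are unconditional. \qed
\end{remark}

\begin{remark}[One run or several]
\label{rem:runs}
Make $r$ runs of \eqref{eq:new} that share their first $\lfloor t_0\lambda\rfloor$ samples and are otherwise independent. Given the shared samples, each output has mean $\beta$, because the martingale $X_n$ of Section~\ref{sec:pf3} is constant up to that time. The outputs are therefore uncorrelated. Their average is unbiased, and by Theorem~\ref{thm:upper}(ii) its factor tends to
\[
\big(t_0+r(\ee T-t_0)\big)\,\ee\, s(T)/r .
\]
For $h=h_*$ and $r=2$ this equals $c_*-2\tau x_0\approx2.53$.

For $h(t)=\ind(t>\sqrt r)$ we have $\ee T=\sqrt r+1$ and $\ee\, s(T)\le1+r^{-1/2}$. The limit is then at most $(1+r^{-1/2})^2$. So unbiasedness alone costs nothing to first order, and the calibration hypothesis in Theorem~\ref{thm:lower} cannot be replaced by unbiasedness. \qed
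\end{remark}

\section{Conclusion}
\label{sec:conc}
For non-negative $Z$ with finite positive variance, the local asymptotic minimax cost of tuning one product estimator from its own samples is exactly the factor $c_*\approx2.803$. The constant does not depend on the law of $Z$, and it is attained with a running time that is drawn before any sample is seen. The same constant is the price of immunity to an initial transient, in the sense of Theorem~\ref{thm:char}(ii). A user who needs only unbiasedness on iid samples does better by averaging several runs with a shared start. We have not determined the optimal factor for a fixed number $r\ge2$ of runs.

\appendix
\section{Appendix}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:char}}
\label{sec:pf1}
For any procedure, $Z_{N+1}$ is independent of $\F_N$ and has law $P$. Hence $\zeta$ is well defined and $\ee\zeta=\mu\,\ee\whbeta-1$. In particular, calibration implies unbiasedness.

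(i) In \eqref{eq:prod}, condition on $\bZ$ and on all randomness other than the stopping coins. The event $\{N=n\}$ then has probability $q_n$. The conditional mean of $\whbeta Z_{N+1}$ is therefore
\[
\sum_{n\ge0}w_n\Pi_nZ_{n+1}=\sum_{n\ge0}(\Pi_n-\Pi_{n+1})=1-\lim_n\Pi_n .
\]
The series converges absolutely a.s., because $\sum_n\ee|w_n\Pi_nZ_{n+1}|=\mu\,\ee|\whbeta|$. By \eqref{eq:conv}, the limit of $\Pi_n$ is $0$.

If $Z\le b$ and $0\le w_n\le1/b$, then all terms are non-negative and the same calculation applies without \eqref{eq:conv}. It gives $\mu\,\ee\whbeta=1-\ee\lim_n\Pi_n$ with $\Pi_n\ge0$. This proves the equivalence stated after \eqref{eq:conv}.

(ii) Let $f_1,\dots,f_m$ be the densities, and let $\ee'$ refer to the modified sequence. Then
\[
\ee'[\whbeta\,\mu_{N+1}]=\ee'[\whbeta\,Z_{N+1}]=1+\ee\big[\zeta\,f_1(Z_1)\cdots f_m(Z_m)\big].
\]
This equals $1$ if $\zeta=0$. Conversely, suppose that it always equals $1$. Taking normalized indicators for the $f_i$ shows that $\zeta$ integrates to zero over every finite-dimensional rectangle. Hence $\zeta=0$ a.s.

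(iii) Put $q_n=\pp(N=n\,|\,\bZ)$ and $a_n=\ee[\whbeta\,\ind(N=n)\,|\,\bZ]\ge0$. Both are obtained by integrating out the seed, so they are functions of $Z_1,\dots,Z_n$ that do not involve $P$. Define $\Pi_n=1-\sum_{i<n}a_iZ_{i+1}$.

By calibration, $\Pi_n=\sum_{i\ge n}a_iZ_{i+1}$ a.s. Thus $\Pi_n\to0$, and conditioning on $Z_1,\dots,Z_n$ gives $\Pi_n\ge\mu a_n$. We may therefore set $w_n=a_n/\Pi_n$ and $p_n=q_n/(1-\sum_{i<n}q_i)$, with $0/0=0$. Then $\Pi_{n+1}=\Pi_n(1-w_nZ_{n+1})$.

The resulting product estimator has the same joint law of $(N,\bZ)$ as the given procedure. Its output is $a_N/q_N$, which is the conditional mean of the original output given $(N,\bZ)$. Jensen's inequality completes the proof. \qed

\subsection{The Bessel inequality}
\label{sec:bessel}
Let $\psi(t)=\sqrt t\,K_0(t)$. This function is positive and tends to $0$ at $0$ and at $\infty$. Bessel's equation gives $\psi''=(1-1/(4t^2))\psi$. Thus $\psi$ is strictly convex on $[1/2,\infty)$, which forces $\psi'<0$ there, and it is strictly concave on $(0,1/2]$. So $\psi'$ has exactly one zero $x_0$, and $x_0<1/2$.

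Since $K_0'=-K_1$, we have $h_*=-2\psi'/\psi$ on $[x_0,\infty)$. Hence $h_*$ is the hazard rate of \eqref{eq:Tstar}. It is continuous and non-negative, and it tends to $2$ at infinity because $K_1/K_0\to1$.

An antiderivative of $tK_0^2$ is $t^2(K_0^2-K_1^2)/2$. Therefore
\[
\ee T_*=x_0+\frac{x_0}2\Big(\frac{K_1(x_0)^2}{K_0(x_0)^2}-1\Big)=\frac{x_0}2+\frac1{8x_0}=\tau .
\]

Put $a(t)=1/\max\{t,x_0\}$. We claim that
\begin{equation}
\label{eq:cert}
2a(t)-t\,a(t)^2+2h_*(t)-\int_0^th_*^2+4t\ \ge\ 8\tau\quad\text{for all }t\ge0,\quad\text{with equality for }t\ge x_0 .
\end{equation}
At $t=x_0$ the left side is $1/x_0+4x_0=8\tau$. For $t<x_0$ its derivative is $4-1/x_0^2<0$. For $t>x_0$ its derivative is
\[
-\frac1{t^2}+2h_*'-h_*^2+4=-\frac1{t^2}-\frac{4\psi''}{\psi}+4=0 .
\]
This proves \eqref{eq:cert}.

Finally, both $\ee\,h_*(T_*)$ and $\ee\int_0^{T_*}h_*^2$ equal $\int_0^\infty h_*(t)^2\,\pp(T_*>t)\,\rmd t$. Putting $t=T_*$ in \eqref{eq:cert} and taking expectations gives $\ee\, s(T_*)+4\tau=8\tau$, where $s$ is formed with $h_*$. Hence
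\begin{equation}
\label{eq:value}
\ee T_*\;\ee\, s(T_*)=4\tau^2=c_* .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
We may assume that $kV_k$ is bounded, passing to a subsequence for part (i). We drop the index $k$ from $N_k,\whbeta_k,\zeta_k,\delta_k$, and put $\lambda=k/\tau$ and $t=N/\lambda$.

Let $\theta$ have the density $\pi(\theta)\propto\theta^4(\theta+\delta)^4$ on $[-\delta,0]$, independently of the seed. Given $\theta$, let the samples be iid with law $P_\theta$. In this proof $\ee$ refers to the joint law, and $\F_n$ is still generated by $\omega,Z_1,\dots,Z_n$ only. The symbols $\mu,\sigma,\beta,v$ refer to $P$.

By dominated convergence, $\mu_\theta\to\mu$ and $\sigma_\theta^2\to\sigma^2$ uniformly on $[-\delta,0]$. Also $\rmd\mu_\theta/\rmd\theta=\sigma_\theta^2$, so $\mu_\theta\le\mu$. Define the normalized error
\[
e=\frac{\sqrt\lambda}{\beta\sigma}\,(\mu_\theta\whbeta-1).
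\]
The hypotheses give
\begin{equation}
\label{eq:basic}
\ee\, e^2\le\lambda V_k/v,\qquad \ee|\whbeta-\beta|\to0,\qquad \ee\, t\le\tau+o(1).
\end{equation}
We bound $\ee\,e^2$ from below by testing $e$ against two orthogonal random variables.

\medskip\noindent{\em The first test variable.}
Let $I_{n+1}=Z_{n+1}-\ee[Z_{n+1}|\F_n]$. These martingale differences are functions of $\bZ$ alone. Their conditional variances satisfy
\[
s_n^2:=\ee[I_{n+1}^2|\F_n]=\ee[\sigma_\theta^2|\F_n]+\var(\mu_\theta|\F_n)=\sigma^2+o(1),
\]
with a deterministic error bound that is uniform in $n$. For a fixed continuous, compactly supported function $g$ on $[0,\infty)$, put
\[
U^g_n=\frac1{\sigma\sqrt\lambda}\sum_{i<n}g(i/\lambda)\,I_{i+1}.
\]
This martingale is eventually constant, and $\ee(U^g_\infty)^2=O(1)$. For two such functions $f$ and $g$, optional stopping and the uniform convergence of Riemann sums give
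\begin{equation}
\label{eq:UU}
\ee[U^f_NU^g_N]=\ee\int_0^tfg+o(1).
\end{equation}

The variable $\xi=\whbeta Z_{N+1}-1$ is square integrable, and $\ee[\xi\,|\,\theta,\bZ]=\zeta$. Since $U^g_\infty$ is a function of $\bZ$, the Cauchy--Schwarz inequality gives
\[
\ee[\xi\, U^g_\infty]=\ee[\zeta\, U^g_\infty]=o(\lambda^{-1/2}).
\]
This is the only use of calibration.

Now split $U^g_\infty$ into $U_N^g$, the increment at time $N+1$, and $U^g_\infty-U^g_{N+1}$. The last part is orthogonal to $\xi$, which is $\F_{N+1}$-measurable. For the other two parts, use $\ee[\xi\,|\,\theta,\F_N]=\mu_\theta\whbeta-1$ and $\ee[\xi I_{N+1}|\F_N]=\whbeta s_N^2$. We obtain
\[
\ee\big[(\mu_\theta\whbeta-1)\,U^g_N\big]+\frac1{\sigma\sqrt\lambda}\,\ee\big[g(t)\,\whbeta\, s_N^2\big]=o(\lambda^{-1/2}).
\]
By \eqref{eq:basic}, this says that
\begin{equation}
\label{eq:eU}
\ee[e\,U^g_N]=-\ee\, g(t)+o(1).
\end{equation}

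\medskip\noindent{\em The second test variable.}
Let $S_N=Z_1+\dots+Z_N$. Given $\F_N$, the density of $\theta$ is proportional to $\pi(\theta)\exp(\theta S_N-N\kappa(\theta))$. Its logarithmic derivative is $\ell=\pi'(\theta)/\pi(\theta)+S_N-N\mu_\theta$.

Put $j=-(\log\pi)''(\theta)=4\theta^{-2}+4(\theta+\delta)^{-2}$, so that $\ee j=O(\delta^{-2})=o(\lambda)$. Both $\pi$ and $\pi'$ vanish at the end points of $[-\delta,0]$. Integration by parts in $\theta$ therefore gives
\[
\ee[\ell\,|\,\F_N]=0,\qquad
\ee[(\mu_\theta\whbeta-1)\ell\,|\,\F_N]=-\whbeta\,\ee[\sigma_\theta^2|\F_N],\qquad
\ee[\ell^2|\F_N]=\ee[j+N\sigma_\theta^2\,|\,\F_N].
\]
Let $W=a(t)\,\ell/(\sigma\sqrt\lambda)$, with $a$ as in \eqref{eq:cert}. The functions $a(t)$ and $t\,a(t)^2$ are bounded, and $U_N^g$ is $\F_N$-measurable. Hence
\begin{equation}
\label{eq:W}
\ee[U^g_NW]=0,\qquad \ee[eW]=-\ee\, a(t)+o(1),\qquad \ee W^2=\ee[t\,a(t)^2]+o(1).
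\end{equation}

\medskip\noindent{\em Proof of (i).}
For $M>0$, choose a continuous, compactly supported function $f$ with $0\le f\le h_*$ and $f=h_*$ on $[0,M]$. By \eqref{eq:UU}--\eqref{eq:W},
\[
\ee(e+U^f_N+W)^2=\ee\, e^2-\ee\Big[2a(t)-t\,a(t)^2+2f(t)-\int_0^tf^2\Big]+o(1).
\]
By \eqref{eq:cert}, the expression in square brackets is at least $8\tau-4t-2\|h_*\|_\infty\ind(t>M)$. Markov's inequality and \eqref{eq:basic} now yield
\begin{equation}
\label{eq:main}
0\le\ee(e+U^f_N+W)^2\le\frac{\lambda V_k}{v}-4\tau+\frac{2\tau\|h_*\|_\infty}{M}+o(1).
\end{equation}
Let $k\to\infty$ and then $M\to\infty$. Since $k=\tau\lambda$, we get $\liminf kV_k\ge4\tau^2v=c_*v$.

\medskip\noindent{\em Proof of (ii).}
Now $\lambda V_k/v\to4\tau$. Fix a continuous, compactly supported $g$, and take $M$ beyond its support. By \eqref{eq:UU}--\eqref{eq:W},
\[
\ee\big[(e+U^f_N+W)\,U^g_N\big]=\ee\Big[\int_0^tg\,h_*-g(t)\Big]+o(1).
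\]
By \eqref{eq:main} and the Cauchy--Schwarz inequality, the left side is at most $C_gM^{-1/2}+o(1)$ in absolute value, where $C_g$ does not depend on $M$. Since $M$ is arbitrary, the expectation on the right tends to $0$.

The laws of $t$ are tight by \eqref{eq:basic}. Every limit law $\nu$ thus satisfies $\int g\,\rmd\nu=\int g(u)h_*(u)\,\nu((u,\infty))\,\rmd u$ for all such $g$. So $\nu$ is absolutely continuous with hazard rate $h_*$, and it is the law of $T_*$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:pf3}
Write $G_n=\pp(N\ge n)=\prod_{i<n}(1-p_i)$, $H_n=\sum_{i<n}p_i$ and $R_n=\Pi_n/G_n$, so that $\whbeta_\lambda=B_NR_N$. Fix $\varepsilon\in(0,1/4)$. The positive constants $c,C$ may depend on $P$, $h$ and $\varepsilon$, but not on $n$ or on $\lambda\ge1$.

\medskip\noindent{\em The running time.}
We have $p_n=w_n=0$ for $n\le t_0\lambda$. For $n\ge1$ we have $p_n\le2^{-2/3}$ and $0\le w_n\le n^{-7/12}$. This proves the assertion about non-negativity.

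Next, $\lambda p_n\le\|h\|_\infty$ for all $n$, and $\lambda p_n\ge c(1+n/\lambda)^{-2/3}$ once $n/\lambda\ge C$. Hence
\begin{equation}
\label{eq:H}
G_n\le e^{-H_n},\qquad H_n\ge c\,(n/\lambda)^{1/3}-C .
\end{equation}
In particular, $\ee N=\sum_{n\ge1}G_n<\infty$.

Let $H(t)=\int_0^th$. If $n=\lfloor t\lambda\rfloor$ and $\lambda\to\infty$, then $H_n\to H(t)$ and $G_n\to e^{-H(t)}$, and $\lambda p_n\to h(t)$ at continuity points of $h$. Thus $N/\lambda\convdistr T$. By \eqref{eq:H} and dominated convergence, $\ee N/\lambda\to\ee T$.

\medskip\noindent{\em A formula for the variance.}
Put $X_n=\whbeta_\lambda\,\ind(N<n)+\beta R_n\,\ind(N\ge n)$, so that $X_0=\beta$. We use the filtration generated by the first $n$ samples and the first $n$ coins.

On $\{N\ge n\}$, the next value $X_{n+1}$ is $B_nR_n$ with probability $p_n$, and is $\beta R_n(1-w_nZ_{n+1})/(1-p_n)$ otherwise. Its conditional mean is $\beta R_n$. Its conditional variance is $R_n^2F_n/(1-p_n)$, where
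\[
F_n=p_n(B_n-\beta)^2+\beta^2\sigma^2p_n^2B_n^2 .
\]
So $X_n$ is a square integrable martingale that converges a.s.\ to $\whbeta_\lambda$. If the following sum is finite, then the convergence also holds in $L^2$, and
\begin{equation}
\label{eq:var}
\var\,\whbeta_\lambda=\sum_{n>t_0\lambda}\frac{G_n}{1-p_n}\,\ee[R_n^2F_n].
\end{equation}

\medskip\noindent{\em A change of measure.}
Since $Z$ may have only two moments, we absorb $R_n^2$ into the law of the samples. Let $\rho(w)=\ee(1-wZ)^2$, and note that $\rho(w)\ge\sigma^2/\ee Z^2$. Let $\qq$ be the law under which, given $Z_1,\dots,Z_n$, the sample $Z_{n+1}$ has law $(1-w_nz)^2P(\rmd z)/\rho(w_n)$. For every function $F\ge0$ of $Z_1,\dots,Z_n$,
\begin{equation}
\label{eq:Q}
\ee[R_n^2F]=\ee_\qq[D_nF],\qquad D_n=\prod_{i<n}\frac{\rho(w_i)}{(1-p_i)^2}.
\end{equation}

For $0\le w\le1$ we have $|(1-wz)^2/\rho(w)-1|\le C(w+wz+w^2z^2)$. Put $Y_i=\min\{Z_i,\sqrt i\}$, and recall that $w_{i-1}\le Ci^{-7/12}$. Using both $Y_i\le Z_i$ and $Y_i\le\sqrt i$, we obtain
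\[
\big|\ee_\qq[Y_i\,|\,Z_1,\dots,Z_{i-1}]-\ee Y_i\big|\le Ci^{-7/12},\qquad
\big|\ee_\qq[Y_i^2\,|\,Z_1,\dots,Z_{i-1}]-\ee Y_i^2\big|\le Ci^{-1/12}.
\]
Moreover, $\ee Y_i^2\to\ee Z^2$ and
\begin{equation}
\label{eq:trunc}
0\le\mu-\ee Y_i\le i^{-1/2}\,\ee[Z^2\,\ind(Z>\sqrt i)]=o(i^{-1/2}).
\end{equation}
It follows that $m_n=\mu+M_n/n+o(n^{-1/2})$. Here $M_n$ is a $\qq$-martingale whose $i$-th increment is bounded by $\sqrt i$ and has conditional variance $\sigma^2+o(1)$. The bounds on both error terms are deterministic and do not depend on $\lambda$. Hence $n\,\ee_\qq(m_n-\mu)^2\to\sigma^2$.

We use the following inequality of \citet{Freedman75}. If a martingale starts at $0$, has increments bounded by $d$ in absolute value, and has predictable variation at most $u$ at time $n$, then its absolute value at time $n$ exceeds $x$ with probability at most $2\exp(-x^2/(2u+2dx))$.

With $d=\sqrt n$ and $u=Cn$, this shows that a deviation of $m_n$ from $\mu$ of any fixed size has $\qq$-probability exponentially small in $\sqrt n$. When $n$ is large and $m_n$ is close to $\mu$, we have $B_n-\beta=-(m_n-\mu)/(\mu m_n)$. In all cases $m_n\le\sqrt n$ and $B_n\le n^{1/12}$. Therefore, uniformly in $\lambda$,
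\begin{equation}
\label{eq:B}
\qq(|\mu B_n-1|>\varepsilon)\le Ce^{-c\sqrt n},\qquad n\,\ee_\qq(B_n-\beta)^2\to v,\qquad \ee_\qq B_n^2\to\beta^2 .
\end{equation}
Consequently,
\begin{equation}
\label{eq:F}
\ee_\qq F_n=v\Big(\frac{p_n}{n}+p_n^2\Big)(1+o(1)),\qquad 0\le F_n\le Cp_nn^{1/6},
\end{equation}
where the $o(1)$ is bounded and tends to $0$ as $n\to\infty$, uniformly in $\lambda$.

\medskip\noindent{\em Bounds on $D_n$.}
Both $\rho(w_i)$ and $1-p_i$ are bounded away from $0$, and $\sum_i(w_i^2+p_i^2)\le C\lambda^{-1/6}$. Expanding the logarithms gives
\[
\Big|\log D_n-2\sum_{i<n}p_i(1-\mu B_i)\Big|\le C\lambda^{-1/6}.
\]
Let $L$ be the largest $i>t_0\lambda$ with $|\mu B_i-1|>\varepsilon$, and let $L=0$ if there is none. By \eqref{eq:B}, $L$ is finite $\qq$-a.s. Put $A_n=2\varepsilon H_n+C\lambda^{-1/6}$.

On $\{L=0\}$ we have $|\log D_n|\le A_n$. In general $\log D_n\le A_n+6L^{1/3}$, because $1-\mu B_i\le1$ and $\sum_{i\le L}p_i\le3L^{1/3}$. Also, by \eqref{eq:B},
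\[
\qq(L>0)\le\ee_\qq\big[e^{6L^{1/3}}\ind(L>0)\big]\le C\sum_{l>t_0\lambda}e^{6l^{1/3}-c\sqrt l}\le C\lambda^{-2}.
\]
Splitting \eqref{eq:Q} according to whether $L=0$, we obtain $\ee R_n^2\le Ce^{A_n}$ and
\begin{equation}
\label{eq:sandwich}
e^{-A_n}\big(\ee_\qq F_n-Cp_nn^{1/6}\lambda^{-2}\big)\le\ee[R_n^2F_n]\le e^{A_n}\big(\ee_\qq F_n+Cp_nn^{1/6}\lambda^{-2}\big).
\end{equation}

\medskip\noindent{\em Proof of (i) and (ii).}
By \eqref{eq:H}, \eqref{eq:F} and \eqref{eq:sandwich}, the sum \eqref{eq:var} is finite for every $\lambda\ge1$. Also $\ee\Pi_n^2=G_n^2\,\ee R_n^2\to0$. Thus \eqref{eq:conv} holds, and (i) is proved.

Now multiply \eqref{eq:var} by $\lambda$ and let $\lambda\to\infty$. The terms containing $\lambda^{-2}$ in \eqref{eq:sandwich} contribute $O(\lambda^{-5/6})$. Write the remaining sums as integrals over $t$, with $n=\lfloor t\lambda\rfloor$. Dominated convergence applies by \eqref{eq:H}. It shows that all limit points of $\lambda\,\var\,\whbeta_\lambda$ lie between the two numbers
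\[
v\int_{t_0}^\infty e^{-(1\pm2\varepsilon)H(t)}\Big(\frac{h(t)}t+h(t)^2\Big)\rmd t .
\]
As $\varepsilon\searrow0$, both tend to $v\,\ee\, s(T)$.

The estimates above depend on $P$ only through positive upper and lower bounds on $\mu$ and $\sigma^2$, and through the rate at which $\ee[Z^2\ind(Z>x)]$ tends to $0$. All of these are uniform over the laws $P_\theta$ with $\theta\in[-1,0]$, since $\mu_\theta$ and $\sigma_\theta^2$ are continuous and positive and $\rmd P_\theta/\rmd P\le1/\ee\, e^{-Z}$. This gives the uniform convergence. The assertions about $h_*$ follow from \eqref{eq:value} and the continuity of $v_\theta$.

\medskip\noindent{\em Proof of (iii).}
The variable $N$ is independent of the samples, and $N/\lambda\convdistr T$ with $T>t_0$ a.s. It is therefore enough to show that, for deterministic $n$ with $n/\lambda\to t>t_0$, the variable $\sqrt\lambda(B_nR_n-\beta)$ is asymptotically normal with mean $0$ and variance $v\,s(t)$.

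Let $\bar Z_i$ be the mean of the first $i$ samples. The following estimates are uniform over $t_0\lambda<i\le n$. By \eqref{eq:trunc},
\[
|m_i-\bar Z_i|\le\frac1{t_0\lambda}\sum_{l\le n}(Z_l-Y_l)=o_P(\lambda^{-1/2}).
\]
By Kolmogorov's inequality, $\bar Z_i-\mu=O_P(\lambda^{-1/2})$. Hence
\[
\mu B_i-1=-\beta(\bar Z_i-\mu)+o_P(\lambda^{-1/2}).
\]

Since $\sum_{i<n}(w_i^2Z_{i+1}^2+p_i^2)=O_P(1/\lambda)$, all factors of $R_n$ are positive with probability tending to $1$, and
\[
\log R_n=-\sum_{i<n}p_i\Big[\beta(Z_{i+1}-\mu)+(\mu B_i-1)+(B_i-\beta)(Z_{i+1}-\mu)\Big]+O_P(1/\lambda).
\]
The last terms in the brackets contribute a martingale with predictable variation $\sigma^2\sum_{i<n}p_i^2(B_i-\beta)^2=O_P(\lambda^{-2})$. Their contribution is therefore $O_P(1/\lambda)$. Thus
\[
\log(\mu B_nR_n)=-\beta\Big[\bar Z_n-\mu+\sum_{t_0\lambda<i<n}p_i(Z_{i+1}-\bar Z_i)\Big]+o_P(\lambda^{-1/2}).
\]

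The variables $\bar Z_n-\mu$ and $Z_{i+1}-\bar Z_i$, $1\le i<n$, are uncorrelated. Their variances are $\sigma^2/n$ and $\sigma^2(1+1/i)$. So the last bracket has variance $(\sigma^2s(t)+o(1))/\lambda$. It is a linear combination of the iid variables $Z_l-\mu$ with deterministic coefficients of size $O(1/\lambda)$, and it is asymptotically normal by Lindeberg's theorem. Exponentiating and using $\beta^4\sigma^2=v$ completes the proof. \qed

\end{document}
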